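# Likelihood inference after degree-based trimming in latent space models for one-mode and two-mode networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Latent space model; Two-mode network; Selection bias; Random graph with given degrees

## Abstract

Nodes with few links are commonly deleted before a latent space model is fitted. The remaining links are then dependent and their probabilities are distorted, so theory for independent links does not apply. For the logistic model that joins a one-mode and a two-mode network, it is shown that the maximum likelihood estimator that ignores the deletion remains valid for the latent vectors. The result covers every rule that deletes nodes on the basis of degrees, with no condition on the degree parameters or on the size of the original network. The latent vectors are assumed to be bounded, of known fixed dimension, and nondegenerate under degree weights shared by the two networks. In each retained network, the squared maximum degree must be at most a small constant times the number of links. Conditionally on the selection, the mean squared error is then at most a constant divided by the minimum degree, with high probability. If that degree diverges, however slowly, the proportion of ordinary Wald regions that cover their targets tends to the nominal level. The proofs rest on a new approximation for weighted random graphs with given degrees. Finally, for every non-logistic link function, some degree-based rule distorts the latent vectors of the two-mode network.

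## 1. Introduction

Many data sets record two kinds of relations for the same individuals. A review platform has a one-mode network of friendships among its users and a two-mode network of reviews between users and businesses. Building on Hoff et al. (2002), Ma et al. (2020) and Zhang et al. (2022), Fan et al. (2024) proposed a logistic latent space model for such data. Each user has one latent vector, common to both networks, and a separate degree parameter in each. They bounded the error of the maximum likelihood estimator (MLE) and raised the question of how the additional degree parameters affect the estimated latent vectors.

The network to which such a model is fitted is seldom the network that was collected. In their Yelp study, Fan et al. (2024) restrict attention to one city and then require degrees above 20 for users and above 10 for businesses. This leaves 212 users and 208 businesses. Their Last.fm data are also trimmed by degree. The practice is standard for recommender data, and it can be drastic: one study found that a threshold of five removes 86% of Yelp users (arXiv:2510.14704).

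Trimming selects on the response. A node can survive because it is active or because it happened to receive many links, and its survival can depend on that of its neighbors. Existing inference for latent space and generalized factor models assumes independent entries (see, e.g., Li et al., 2023; Wu et al., 2024; Huang and Gu, 2026). The last two works also require at least logarithmically many links or observations per node. Work on incomplete networks documents biases (Kossinets, 2006), or treats designs in which sampling depends only on what is observed (Handcock and Gile, 2010), whereas trimming depends on the discarded links. A union bound over all possible retained sets would bring in the size of the original network and would give no limiting distribution.

A classical result suggests what to hope for. In a case–control study, a logistic regression fitted as if there were no selection has a wrong intercept, but valid slopes and standard errors (Anderson, 1972; Prentice and Pyke, 1979). In this work, we prove a counterpart for the joint latent space model, in which the network-specific degree parameters absorb the selection. Under a bound on the maximum retained degree, and for bounded and nondegenerate latent vectors, we obtain an error bound without logarithmic factors and a linear expansion of the MLE. When the retained degrees diverge, we obtain the correct average coverage of Wald regions. We also show that no other link function has this invariance, in analogy with Kagan (2001).

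We begin by conditioning on the retained degrees. It is well known that this removes degree parameters (see, e.g., Graham, 2017), and that the core of a uniform random graph is uniform given its degrees (Pittel et al., 1996). The difficulty is to analyze the resulting law, a *weighted* random graph with given degrees. For unweighted graphs and matrices, maximum-entropy approximations are available in the dense case (Chatterjee et al., 2011; Barvinok and Hartigan, 2013; Lyu and Mukherjee, 2024). Switching arguments give unweighted link probabilities up to a relative error of order $\Delta^2/N$, where $\Delta$ is the maximum degree and $N$ is the degree sum (McKay, 1981; Gao and Ohapkin, 2023). Liebenau and Wormald (2024) give sharper formulas for nearly regular degrees, and Barvinok and Samorodnitsky (2011) treat weighted perfect matchings.

We obtain relative error $\Delta/N$ for arbitrary bounded log-weights and all degree sequences with $\Delta^2/N$ below a constant. Our proof combines switchings with a contractive recursion between neighboring degree sequences. Such recursions appear in Liebenau and Wormald (2024), and a related recursive coupling appears in Chen and Gu (2024).

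Section 2 describes the model, the selection rules and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Models and methodology

### 2.1. Model and notations

The original network has finite node sets $\mathcal V_1$ and $\mathcal V_2$, which we call users and businesses. Its links are independent, with

$$
\operatorname{logit}\mathbb P(A_{ii'}=1)=\alpha_i+\alpha_{i'}+Z_i^{*\top}Z^*_{i'},\qquad
\operatorname{logit}\mathbb P(D_{ij}=1)=\beta_i+\gamma_j+Z_i^{*\top}W^*_j, \tag{1}
$$

for unordered pairs of distinct users $i,i'$ and for businesses $j$. The latent vectors lie in $\mathbb R^k$ and have Euclidean norm $|\cdot|$ at most $M$, where $k$ and $M$ are known. The degree parameters are arbitrary real numbers.

A selection rule uses $A$, $D$ and an independent random variable $\xi$ to choose a set $S$ of nodes. The rule is **degree-based** if, for every set $s$, the event $\{S=s\}$ is determined by $\xi$, the links that have an end outside $s$, and the degrees in the two subnetworks induced by $s$.

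A **peeling rule** deletes nodes in rounds. Its choice of the nodes to delete, and of when to stop, depends only on node labels, $\xi$ and the induced degree sequences seen so far. Examples are cores, one-pass thresholds, retention of the most active nodes, removal of hubs, degree-weighted sampling, and any succession of these. Keeping all nodes is also a peeling rule.

For a one-mode or two-mode degree sequence $d$ and an array $\Gamma$ indexed by the possible links, let $Q_{\Gamma,d}$ be the law on simple graphs $x$ with degrees $d$ such that

$$
Q_{\Gamma,d}(x)\propto\exp\langle\Gamma,x\rangle,\qquad \langle\Gamma,x\rangle=\sum_e\Gamma_ex_e .
$$

**Proposition 1.** *Every peeling rule is degree-based. Under a degree-based rule, given $S$ and the retained degrees $d$, the two retained networks are independent. Each has the law $Q_{\Gamma^*,d}$ for its own degree sequence, where $\Gamma^*$ is its array of true inner products.*

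From now on we fix a value of $(S,d)$ that has positive probability. Except in Theorem 4, **all probabilities are conditional on this value**. We discard nodes with no retained link and let $n$ be the number that remain. A node $\nu$ has latent vector $U_\nu$, equal to $Z_i$ or $W_j$. Its retained degrees are $d_\nu^A$ and $d_\nu^D$, and $d_\nu$ is their sum.

A *vertex* is a node regarded as a member of one network in which it has positive degree. Thus a user has one or two vertices, and a business has one. We write $u\in\nu$ if $u$ is a vertex of $\nu$. It has degree $d_u$ in its network and latent vector $U_u=U_\nu$. A *pair* $uv$ is a possible link between two vertices, and $X_{uv}$ is its indicator. An array of the form $b_u+b_v$ is called *additive*.

For one network, let $\Delta$ be the maximum degree. Let $N$ be the sum of the degrees on one side, where a one-mode network has a single side. Define

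$$
q_{uv}=d_ud_v/N,\qquad \|\Phi\|_q^2=\sum_eq_e\Phi_e^2,\qquad \|\Phi\|_\infty=\max_e|\Phi_e| .
$$

When both networks are present, we write $\Delta_A,N_A,\Delta_D,N_D$ and $N_+=N_A+N_D$. Sums over pairs then run over both networks, with $q$ computed within each.

### 2.2. Parameter estimation

The estimator treats the retained links as independent. With $\Theta_{uv}(a,U)=a_u+a_v+U_u^\top U_v$, it is any maximizer of

$$
\ell(a,U)=\sum_{uv}\left\{X_{uv}\Theta_{uv}-\ln(1+e^{\Theta_{uv}})\right\} \tag{2}
$$

over all real $a_u$ and all latent vectors such that

$$
|U_\nu|\le 3M,\qquad \sum_id_i^AZ_i=0,\qquad \sum_jd_j^DW_j=0 .
$$

This is the likelihood of Fan et al. (2024), with each one-mode pair counted once, no self-pairs, and degree-weighted centering.

For an array $\Gamma$, let $P(\Gamma)$ be the array of probabilities such that $\operatorname{logit}P(\Gamma)-\Gamma$ is additive and $\sum_vP_{uv}(\Gamma)=d_u$ for all $u$. It is the fit obtained by maximizing (2) over $a$ when the inner products are $\Gamma$. Write $\hat P$ for the fitted probabilities, and put $P^*=P(\Gamma^*)$ and $V=P^*(1-P^*)$.

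The latent vectors are identified only up to a common orthogonal map and a translation of each node type. We therefore align the estimate in the usual way. Choose an orthogonal $O$ and a vector $t$ to minimize $\sum_id_i^A|O\hat Z_i+t-Z_i^*|^2$. Then choose $t'$ to minimize $\sum_jd_j^D|O\hat W_j+t'-W_j^*|^2$. Below, $\hat U_\nu$ denotes the aligned vector.

With $\bar U_u=\sum_vV_{uv}U_v^*/\sum_vV_{uv}$, the score and the information of node $\nu$ are

$$
s_\nu=\sum_{u\in\nu}\sum_v(X_{uv}-P^*_{uv})(U_v^*-\bar U_u),\qquad
H_\nu=\sum_{u\in\nu}\sum_vV_{uv}(U_v^*-\bar U_u)(U_v^*-\bar U_u)^\top .
$$

Let $\hat H_\nu$ be the same expression evaluated at $\hat P$ and $\hat U$. It is the information matrix that an analyst unaware of the selection would report.

## 3. Theoretical results

We first describe a single weighted network with given degrees.

**Theorem 1.** *For every $B$ there are positive constants $\rho_0,c,C$ with the following property. Let $d$ be the degree sequence of a one-mode or two-mode network without isolated vertices, with $\Delta^2\le\rho_0N$. Let $\|\Gamma\|_\infty\le B$ and $X\sim Q_{\Gamma,d}$. Then $P=P(\Gamma)$ exists and is unique, and the following hold.*

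*(a) For every pair $e$, we have $cq_e\le P_e\le\min(Cq_e,1/2)$ and*

$$
|\mathbb EX_e-P_e|\le C\frac{\Delta}{N}P_e .
$$

*(b) Let $\mathcal I(\Phi)=\min_b\sum_{uv}P_{uv}(1-P_{uv})(\Phi_{uv}-b_u-b_v)^2$. Whenever $\|\Phi\|_\infty\le1$,*

$$
\left|\ln\mathbb Ee^{\langle\Phi,X-P\rangle}-\tfrac12\mathcal I(\Phi)\right|
\le C\|\Phi\|_\infty\,\mathcal I(\Phi)+C\frac{\Delta}{N}\sum_eq_e|\Phi_e| . \tag{3}
$$

The proof is in Appendix B. The array $\Gamma$ need not have low rank, and degrees may be as small as one. The exact conditional log-likelihood has gradient $X-\mathbb EX$ in $\Gamma$, while the ordinary profile log-likelihood has gradient $X-P$. Part (a) says that these nearly coincide. Part (b) gives both concentration and normal approximation for linear statistics of the dependent links.

For the joint model we use two conditions on the retained networks.

(C1) Both networks have at least one link, $\Delta_A^2\le\rho_0N_A$ and $\Delta_D^2\le\rho_0N_D$.

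(C2) There is $\tau>0$ such that, for every unit vector $z\in\mathbb R^k$ and every real $b$,

$$
\sum_i\min(d_i^A,d_i^D)(z^\top Z_i^*-b)^2\ge\tau N_+,\qquad \sum_jd_j^D(z^\top W_j^*-b)^2\ge\tau N_+ .
$$

In Theorems 2 and 3, $\rho_0$ is a sufficiently small constant, and $\rho_0$ and $C$ depend only on $k,M,\tau$. Condition (C1) involves only observed degrees. It allows degrees of very different orders, and any density up to a small constant. Condition (C2) is a degree-weighted version of the eigenvalue conditions of Fan et al. (2024). It implies that $N_A$ and $N_D$ are of the same order.

**Theorem 2.** *Under a degree-based rule and Conditions (C1) and (C2), with probability at least $1-e^{-n}$,*

$$
\sum_e\frac{(\hat P_e-P_e^*)^2}{P_e^*}\le Cn,\qquad \sum_\nu d_\nu|\hat U_\nu-U_\nu^*|^2\le Cn .
$$

*In particular, if every retained node has at least $d_{\min}$ links, then on this event $n^{-1}\sum_\nu|\hat U_\nu-U^*_\nu|^2\le C/d_{\min}$.*

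The proof is in Appendix C. The bound does not involve $\alpha,\beta,\gamma$, the size of the original network, or the probability of the selected set. It is also informative without selection. When all link probabilities are of order $p$, Theorem 1 of Fan et al. (2024) corresponds to a squared error of order $1/(np^2)$ per node. When the degrees are of order $np$, Theorem 2 gives $1/(np)$.

**Theorem 3.** *Under a degree-based rule and Conditions (C1) and (C2),*

$$
\frac1n\sum_\nu\mathbb E\left|H_\nu(\hat U_\nu-U_\nu^*)-s_\nu\right|\le C . \tag{4}
$$

*Consider a sequence of such problems with $k,M,\tau$ fixed. Let $T$ be a set of nodes determined by $(S,d)$, put $d_T=\min_{\nu\in T}d_\nu$, and suppose that $|T|\sqrt{d_T}/n\to\infty$. Then the empirical distribution of*

$$
\hat H_\nu^{1/2}(\hat U_\nu-U_\nu^*),\qquad \nu\in T,
$$

*converges weakly to $N(0,I_k)$ in probability. Hence the proportion of nodes in $T$ whose Wald region contains $U_\nu^*$ converges in probability to the nominal level.*

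The proof is in Appendix D. The score $s_\nu$ is of order $\sqrt{d_\nu}$, while the remainder in (4) is bounded on average. If $T$ contains all retained nodes, the growth condition is simply $d_{\min}\to\infty$, at any speed. For a user, $H_\nu$ is the sum of a one-mode and a two-mode information matrix. The theorem thus quantifies what the two-mode network adds, and shows that the usual formula for this gain remains correct after trimming.

The last result shows that this robustness extends neither to the degree parameters nor to other link functions.

**Theorem 4.** *In the two-mode part of (1), replace the logistic function by a continuous increasing bijection $\Psi:\mathbb R\to(0,1)$. Let $k=1$, $\gamma_j=0$ and $W_j^*=\pm1$, with both signs equally frequent. Fix $t>0$. Keep all businesses, and keep each user $i$ independently with probability $\exp\{t(\sum_jD_{ij}-|\mathcal V_2|)\}$. Given $S$, the retained two-mode network follows the same model exactly, with new user parameters $(\beta_i',Z_i')$.*

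*(a) If $\Psi$ is the logistic function, then $Z_i'=Z_i^*$ and $\beta_i'=\beta_i+t$.*

*(b) If $\operatorname{logit}\circ\Psi$ is not affine, then for some $t$ there are three types of users on which $Z^*$ takes two distinct values and $Z'$ takes three.*

The proof is in Appendix E. By (a), the original link probabilities cannot be recovered from the retained network without knowledge of the rule. By (b), under a probit or any other non-logistic link, selection can create a cluster. No analysis of the retained two-mode network alone can distinguish it from a real one.

## 4. Conclusions

Under Conditions (C1) and (C2), degree-based trimming needs no correction when the target is the latent vectors of the retained nodes. The logistic link and the network-specific degree parameters together absorb its effect.

Several limitations remain. The constant $\rho_0$ is small and has not been optimized, so we make no claim that (C1) holds in a particular data set. Theorem 3 concerns coverage on average over nodes, and does not give simultaneous coverage. Our results describe a global maximizer of (2), and we have not analyzed gradient descent. Finally, rules that use more than degrees, such as snowball sampling, are not covered.

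## Appendix

Appendix A proves Proposition 1, and Appendices B–E prove Theorems 1–4. The constants $c,C$ may change from line to line. They do not depend on $\rho_0$, which we decrease as needed.

## Appendix A. Proof of Proposition 1

Fix $\xi$, and suppose that a peeling rule returns $s$ on some network. Take a second network with the same links outside $s$ and the same induced degrees on $s$. The two networks have the same induced degrees on every superset of $s$. Every set visited in the first run contains $s$. By induction on the rounds, the second run visits the same sets and also returns $s$.

For a fixed $s$, the links inside $s$ are independent of $\xi$ and of all other links. By (1), the probability of a configuration $x$ inside $s$ is $\exp\langle\Gamma^*,x\rangle$ times a function of its degrees. Given those degrees, $\xi$ and the other links, the two subnetworks therefore have the stated law. The event $\{S=s\}$ is determined by the conditioning variables, and the claim follows. ∎

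## Appendix B. Proof of Theorem 1

Constants in this appendix depend only on $B$. Put $\rho=\Delta^2/N$ and $\epsilon=\Delta/N\le\rho$. Both $N$ and the number of vertices on each side are at least $1/\rho_0$.

Let $F$ be a set of pairs. Call an integer sequence $0\le r\le d$ *feasible* if some graph with degrees $r$ avoids $F$. Let $Q_{r,F}$ be the law proportional to $\exp\langle\Gamma,x\rangle$ on these graphs, and let $N(r)$ be the sum of $r$ over one side. Write $1_u$ for a coordinate vector. Given $X_{uv}=1$, the remaining links have law $Q_{r-1_u-1_v,\,F\cup\{uv\}}$.

**Lemma 1.** *Let $|F|\le2$, and let $r$ be feasible with $N(r)\ge N/2$. For every pair $uv\notin F$,*

$$
c_1r_ur_v/N\le Q_{r,F}(X_{uv}=1)\le C_1r_ur_v/N,
$$

*where $c_1=e^{-4B}/2$ and $C_1=4e^{4B}$.*

**Proof.** We prove the upper bound under the weaker assumptions $|F|\le4$ and $N(r)\ge N/3$. Take a graph containing $uv$. It has $N(r)$ oriented links $(u',v')$ with $u'$ on the side of $u$. A *switch* replaces $uv,u'v'$ by $uv',u'v$. It is allowed if the four vertices are distinct and the new pairs are neither present nor in $F$.

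At most $2\Delta(\Delta+6)\le14\rho N$ oriented links are excluded, so at least $N/4$ switches are allowed. A graph arises from at most $r_ur_v$ switches, and a switch changes its weight by a factor between $e^{-4B}$ and $e^{4B}$. Double counting gives the upper bound. By successive conditioning, under the assumptions of the lemma, the probability that two or three distinct pairs are all present is at most the product of their upper bounds.

For the lower bound, note that every graph has $r_ur_v$ choices of $(u',v')$ with $uv'$ and $u'v$ present. Such a choice gives a reverse switch unless $uv$ is present, $u'=v'$, or $u'v'$ is present or in $F$. The expected number of choices that fail is at most

$$
C_1\rho\, r_ur_v+C\sum_{u',v'}\frac{r_ur_{v'}}N\frac{r_{u'}r_v}N\Big(\rho+\mathbf 1\{u'=v'\text{ or }u'v'\in F\}\Big)\le C\rho\, r_ur_v .
$$

So the expected number of reverse switches is at least $r_ur_v/2$. A graph containing $uv$ admits at most $N$ switches, and double counting gives the lower bound. ∎

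The next lemma is the main step. It bounds the influence of one link on another.

**Lemma 2.** *Let $|F|\le2$, and let $r$ be feasible with $N(r)\ge3N/4$. If $e\ne f$ are pairs and $Q_{r,F}(X_e=1)>0$, then*

$$
\left|Q_{r,F}(X_f=1\mid X_e=1)-Q_{r,F}(X_f=1)\right|\le Cq_f\Big(\frac1N+\sum_{u\in e\cap f}\frac1{d_u}\Big).
$$

**Proof.** Fix $F$ and $f$, and write $Q_r=Q_{r,F}$ and $m(r)=Q_r(X_f=1)$. Put $\kappa=c_1/4$, $\Lambda=4C_1/\kappa$, and

$$
\phi_u=\mathbf 1\{u\in f\}\,q_f/d_u,\qquad \omega_u=\phi_u+\Lambda q_f/N .
$$

Let $J_t$ and $K_t$ be the least nonnegative constants such that, for feasible sequences $r,r'$ with $t$ links,

$$
|Q_r(X_f=1\mid X_{uv}=1)-m(r)|\le J_t\big(\mathbf 1\{uv=f\}+\omega_u+\omega_v\big)\quad\text{whenever }Q_r(X_{uv}=1)>0,
$$

$$
|m(r)-m(r')|\le K_t(\omega_u+\omega_{u'})\quad\text{whenever }r-1_u=r'-1_{u'} .
$$

Both are at most $N^2$, since $\omega_u\ge N^{-2}$. We derive a recursion for every $t$ such that sequences with $t-1$ links have $N(r)\ge N/2$.

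*Removing a given link.* Suppose that $Q_r(X_{uv}=1)>0$. Then $r^-=r-1_u-1_v$ is feasible, and

$$
Q_r(X_f=1\mid X_{uv}=1)=\mathbf 1\{uv=f\}+Q_{r^-}(X_f=1\mid X_{uv}=0).
$$

Let $p=Q_{r^-}(X_{uv}=1)\le C_1\rho$. The last conditional probability equals

$$
m(r^-)-\frac p{1-p}\left\{Q_{r^-}(X_f=1\mid X_{uv}=1)-m(r^-)\right\},
$$

where the second term is absent if $p=0$. Therefore

$$
|Q_r(X_f=1\mid X_{uv}=1)-m(r-1_u-1_v)|\le\mathbf 1\{uv=f\}+C\rho J_{t-1}\big(\mathbf 1\{uv=f\}+\omega_u+\omega_v\big). \tag{S1}
$$

*Removing a random link.* For $r_u\ge1$, let $\pi_v=Q_r(X_{uv}=1)/r_u$ be the law of a uniformly chosen neighbor of $u$. Because $\sum_vX_{uv}=r_u$ is constant,

$$
m(r)=\sum_v\pi_vQ_r(X_f=1\mid X_{uv}=1).
$$

Lemma 1 gives $\pi_v\le C_1d_v/N$. Hence

$$
\sum_v\pi_v\mathbf 1\{uv=f\}\le C_1\phi_u,\qquad \sum_v\pi_v\phi_v\le2C_1q_f/N,\qquad \sum_v\pi_v\omega_v\le2\omega_u .
$$

Averaging (S1) yields

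$$
\Big|m(r)-\sum_v\pi_v\,m(r-1_u-1_v)\Big|\le C(1+\rho J_{t-1})\,\omega_u . \tag{S2}
$$

Any value $m(r-1_u-1_v)$ differs from the average in (S2) by at most $K_{t-1}(\omega_v+2\omega_u)$. Together, (S1) and (S2) give

$$
J_t\le C(1+\rho J_{t-1})+2K_{t-1}. \tag{S3}
$$

*Contraction.* Let $r-1_u=r'-1_{u'}=r^\circ$ with $u\ne u'$. Then $u$ and $u'$ lie on the same side, $r_u\ge1$ and $r'_{u'}\ge1$. Let $\pi$ be the neighbor law of $u$ under $Q_r$, and $\pi'$ that of $u'$ under $Q_{r'}$.

By Lemma 1, $\min(\pi_v,\pi'_v)\ge c_1r_v/N$ for every potential neighbor $v$, except possibly $u$, $u'$ and the ends of pairs in $F$. The overlap of $\pi$ and $\pi'$ is thus at least $c_1(1/2-6\epsilon)\ge\kappa$. Couple $v\sim\pi$ and $v'\sim\pi'$ so that they agree with probability at least $\kappa$. Then

$$
\begin{aligned}
\mathbb E|m(r^\circ-1_v)-m(r^\circ-1_{v'})|
&\le K_{t-1}\,\mathbb E\big[(\omega_v+\omega_{v'})\mathbf 1\{v\ne v'\}\big]\\
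&\le K_{t-1}\{4C_1+2(1-\kappa)\Lambda\}q_f/N\\
&\le(1-\kappa/2)K_{t-1}(\omega_u+\omega_{u'}).
\end{aligned}
$$

Applying (S2) to $(r,u)$ and to $(r',u')$, we obtain

$$
K_t\le C(1+\rho J_{t-1})+(1-\kappa/2)K_{t-1}. \tag{S4}
$$

Put $G_t=K_t+\kappa J_t/8$. For small $\rho_0$, (S3) and (S4) give $G_t\le C+(1-\kappa/4)G_{t-1}$. At least $N/8-2$ steps separate $N(r)=N/2$ from $N(r)=3N/4$. In the range of the lemma, therefore,

$$
G_t\le C+2N^2(1-\kappa/4)^{N/8-2}\le C .
$$

The resulting bound on $J_t$ is the claim. ∎

An additive array on a two-mode network is unchanged if a constant is moved from one side to the other. We always normalize it so that $\sum_vd_vb_v=0$ on the business side. Expanding the square shows that, in both kinds of network,

$$
\sum_{uv}q_{uv}(b_u+b_v)^2\ge(1-2\epsilon)\sum_ud_ub_u^2 . \tag{S5}
$$

**Lemma 3.** *Let $c'q\le w\le C'q$, and let $\Phi^\perp$ be the residual of $\Phi$ after $w$-weighted least squares on additive arrays. Then $\|\Phi^\perp\|_\infty\le C\|\Phi\|_\infty$, where $C$ depends only on $c'$ and $C'$.*

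**Proof.** Let $b_u+b_v$ be the fitted array. By (S5), $\sum_ud_ub_u^2\le CN\|\Phi\|_\infty^2$. The normal equation at $u$ is $b_u\sum_vw_{uv}=\sum_vw_{uv}(\Phi_{uv}-b_v)$. With the Cauchy–Schwarz inequality, it gives

$$
|b_u|\le\|\Phi\|_\infty+CN^{-1}\sum_vd_v|b_v|\le C\|\Phi\|_\infty . \qquad ∎
$$

**Proof of Theorem 1(a).** Let $\mu=\mathbb EX$. By Lemma 1, $c_1q\le\mu\le C_1q$. Take four distinct vertices such that $uv,u'v',uv',u'v$ are pairs. Lemma 2 gives

$$
\mathbb P(X_{uv}=X_{u'v'}=1)=\mu_{uv}\mu_{u'v'}\{1+O(1/N)\}.
$$

Condition on these two links in turn. By Lemma 2, each step changes the means of $X_{uv'}$ and $X_{u'v}$ by $O(\epsilon)$. A further application, with $F=\{uv,u'v'\}$, shows that their conditional covariance is $O(\epsilon)$. Hence

$$
\mathbb P(X_{uv}=X_{u'v'}=1,\ X_{uv'}=X_{u'v}=0)=\mu_{uv}\mu_{u'v'}(1-\mu_{uv'})(1-\mu_{u'v})\{1+O(\epsilon)\}.
$$

The same formula holds with $v$ and $v'$ exchanged. The switch is a bijection between these two events, so the ratio of their probabilities is exactly $\exp(\Gamma_{uv}+\Gamma_{u'v'}-\Gamma_{uv'}-\Gamma_{u'v})$. Thus $h=\operatorname{logit}\mu-\Gamma$ satisfies

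$$
h_{uv}+h_{u'v'}-h_{uv'}-h_{u'v}=O(\epsilon). \tag{S6}
$$

It follows that $h$ is an additive array plus an array $\Xi$ with $\|\Xi\|_\infty\le C\epsilon$. In the two-mode case, subtract an additive array so that one row and one column of $h$ vanish, and apply (S6). In the one-mode case, arrange that $h_{23}=0$ and $h_{1u}=0$ for all $u\ne1$. Then (S6) gives first $h_{2u}=O(\epsilon)$ for $u>3$, and next $h_{uv}=O(\epsilon)$ for $u,v>2$.

For any $\Gamma'$, maximize $\langle\Gamma',p\rangle$ plus the sum of the Bernoulli entropies of the $p_e$, over arrays in the unit cube with degrees $d$. The objective is strictly concave, and $\mu$ is a feasible point in the open cube. So the maximizer is unique and lies in the open cube. Its first-order conditions are the equations that define $P(\Gamma')$. Therefore $P(\Gamma')$ exists and is unique, and it is smooth in $\Gamma'$ by the implicit function theorem. Differentiating the degree equations gives

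$$
\frac{d}{dt}\operatorname{logit}P(\Gamma'+t\Phi)=\Phi^\perp, \tag{S7}
$$

where the residual uses the current weights $P(1-P)$.

We have shown that $\mu=P(\Gamma+\Xi)$. Let $P_t=P(\Gamma+(1-t)\Xi)$. As long as $P_t/\mu\in[1/2,2]$ entrywise, Lemma 3 and (S7) give $|d\ln P_t/dt|\le C\epsilon$. For small $\rho_0$, the ratio cannot leave that interval before $t=1$. Hence $P(\Gamma)=\mu\{1+O(\epsilon)\}$, which proves (a).

**Proof of Theorem 1(b).** Use (a) with $B+1$ in place of $B$, and now put $P_t=P(\Gamma+t\Phi)$. The derivative of $\ln\mathbb Ee^{t\langle\Phi,X\rangle}$ is the mean of $\langle\Phi,X\rangle$ under $Q_{\Gamma+t\Phi,d}$. So

$$
\ln\mathbb Ee^{\langle\Phi,X-P\rangle}=\int_0^1\langle\Phi,P_t-P\rangle\,dt+O\Big(\epsilon\sum_eq_e|\Phi_e|\Big).
$$

By (S7), the derivative of $\langle\Phi,P_t\rangle$ is $\mathcal I(\Phi)$ computed with weights $P_t(1-P_t)$. By Lemma 3 and (S7), these weights equal $P(1-P)\{1+O(\|\Phi\|_\infty)\}$. Integrating twice proves (3). ∎

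## Appendix C. Proof of Theorem 2

Apply Theorem 1 to each network with $B=9M^2$. Both $P^*$ and $\hat P$ lie between $cq$ and $\min(Cq,1/2)$. Put $E=X-P^*$.

In each network, $(\Delta/N)\sum_eq_e|\Phi_e|\le\|\Phi\|_q$ by (C1). So (3) and independence give

$$
\ln\mathbb Ee^{\langle\Phi,E\rangle}\le C\|\Phi\|_q^2+C\|\Phi\|_q\quad\text{for }\|\Phi\|_\infty\le1 .
$$

Chernoff's bound then shows that, for every fixed $\Phi$ and $x>0$,

$$
\mathbb P\big\{|\langle\Phi,E\rangle|>C(\sqrt x\,\|\Phi\|_q+x\|\Phi\|_\infty)\big\}\le2e^{-x}. \tag{S8}
$$

**Lemma 4.** *Fix a constant $K$. Let $\mathcal M$ be the set of arrays $\Phi_{uv}=f_u^\top g_v+f_v^\top g_u$, where $f_u,g_u\in\mathbb R^{k+1}$ have norm at most $K$. With probability at least $1-e^{-n}$,*

$$
|\langle\Phi,E\rangle|\le C(\sqrt n\,\|\Phi\|_q+n)\quad\text{for all }\Phi\in\mathcal M .
$$

**Proof.** We use Theorem 3.5 of Dirksen (2015), with the chaining functionals bounded by entropy integrals. Suppose that a process satisfies $\mathbb P\{|Y_s-Y_t|>\sqrt x\,\varrho_2(s,t)+x\varrho_1(s,t)\}\le2e^{-x}$ for two metrics $\varrho_1,\varrho_2$. Then for $x\ge1$, with probability at least $1-e^{-x}$,

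$$
\sup_t|Y_t-Y_{t_0}|\le C\sum_{p=1}^2\Big[\int_0^\infty\{\ln\mathcal N(\varrho_p,\eta)\}^{1/p}d\eta+x^{1/p}\operatorname{diam}(\varrho_p)\Big],
$$

where $\mathcal N$ is the covering number.

Apply this, using (S8), to $\{\Phi\in\mathcal M:\|\Phi\|_q\le R\}$ with $R\ge\sqrt n$. Discretizing the factors bounds the covering number in $\|\cdot\|_\infty$ by $(C/\eta)^{Cn}$.

In each network the matrix $(\sqrt{q_{uv}}\,\Phi_{uv})$, with the diagonal included in the one-mode case, has rank at most $2k+2$. Its Frobenius norm is at most $CR$, because the diagonal adds at most $Cn$ to the squared norm. By Lemma 3.1 of Candès and Plan (2011), the $m_1\times m_2$ matrices of rank at most $r$ and unit Frobenius norm have an $\eta$-net of size at most $(9/\eta)^{(m_1+m_2+1)r}$. So the covering number in $\|\cdot\|_q$ is at most $(CR/\eta)^{Cn}$.

With $x$ a large multiple of $n$, the supremum is at most $C(\sqrt nR+n)$. Since $\|\Phi\|_q\le C\sqrt{N_+}\le Cn$ on $\mathcal M$, a union bound over $O(\ln n)$ dyadic values of $R$ completes the proof. ∎

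Let $\theta^*=(a^*,U^*)$ be parameters of $P^*$, and put $\Theta^*=\Theta(\theta^*)$. A *direction* $y$ consists of a number $y_u^a$ for each vertex and a vector $y_\nu^U$ for each node. Write $y_u=(y_u^a,y_u^U)$ and

$$
\|y\|_1=\sum_ud_u|y_u|,\qquad \|y\|_2^2=\sum_ud_u|y_u|^2,\qquad \|y\|_\infty=\max_u|y_u| .
$$

The derivative of $\Theta$ at $\theta^*$ is

$$
(Ly)_{uv}=y_u^a+y_v^a+U_v^{*\top}y_u^U+U_u^{*\top}y_v^U .
$$

Let $\bar Z$ and $\bar W$ be the means of $Z_i^*$ and $W_j^*$ with weights $d_i^A$ and $d_j^D$. Let $\mathcal T$ be the space of directions such that

$$
\sum_id_i^Ay_i^U=0,\qquad \sum_id_i^Ay_i^U(Z_i^*-\bar Z)^\top\text{ is symmetric},\qquad \sum_jd_j^Dy_j=0 .
$$

**Lemma 5.** *Let $\delta\in\mathcal T$ satisfy $|\delta_\nu^U|\le5M$ for all $\nu$. Suppose that $\sum_id_i^A(Z_i^*+\delta_i^U-\bar Z)(Z_i^*-\bar Z)^\top$ is positive semidefinite. Then*

$$
\|\delta\|_2\le C\|\Theta(\theta^*+\delta)-\Theta^*\|_q .
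$$

*Moreover, $\|y\|_2\le C\|Ly\|_q$ for every $y\in\mathcal T$.*

**Proof.** Put $G=\Theta(\theta^*+\delta)-\Theta^*$ and $R^2=\|G\|_q^2+\rho_0\|\delta\|_2^2$. Adding the diagonal to the one-mode part of $G$ increases its squared norm by at most $C\rho_0\|\delta\|_2^2$.

Let $Y$ and $Y'$ have rows $\sqrt{d_i^A}(Z_i^*-\bar Z)$ and $\sqrt{d_i^A}(Z_i^*+\delta_i^U-\bar Z)$. Weighted centering of rows and columns is an orthogonal projection, so

$$
\|Y'Y'^\top-YY^\top\|_F^2\le CN_AR^2 .
$$

Lemma 5.4 of Tu et al. (2016) states that

$$
\min_{O}\|Y'-YO\|_F^2\le\frac{\|Y'Y'^\top-YY^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(Y^\top Y)},
$$

where the minimum is over orthogonal matrices. It is attained at $O=I_k$, because $Y'^\top Y$ is symmetric and positive semidefinite. By (C2), $\sum_id_i^A|\delta_i^U|^2\le CR^2$.

In the two-mode network, centering $G_{ij}$ over $j$ with weights $d_j^D$ gives the array

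$$
\delta_j^a+Z_i^{*\top}\delta_j^U+(W_j^*+\delta_j^U-\bar W)^\top\delta_i^U, \tag{S9}
$$

whose $q$-norm is at most $R$. Reduce the row weights from $d_i^D$ to $\min(d_i^A,d_i^D)$. The last term of (S9) then has norm at most $CR$. The first part of (C2) and the boundedness of $Z_i^*$ give $\sum_jd_j^D|\delta_j|^2\le CR^2$.

With the original weights, (S9) equals $(W_j^*-\bar W)^\top\delta_i^U+O(|\delta_j|)$. The second part of (C2) now gives $\sum_id_i^D|\delta_i^U|^2\le CR^2$.

The array $\delta_u^a+\delta_v^a$ therefore has $q$-norm at most $CR$, and (S5) yields $\|\delta\|_2^2\le CR^2$. For small $\rho_0$ this proves the first claim. For the second, take $\delta=ty$ and let $t\to0$. ∎

**Proof of Theorem 2.** Alignment changes the inner products only by an additive array. Hence $\operatorname{logit}\hat P=\Theta(\theta^*+\delta)$ for a direction $\delta$ with $\delta^U=\hat U-U^*$. The optimality of the alignment, and our normalization of additive arrays, ensure that $\delta$ satisfies the assumptions of Lemma 5.

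The array $G=\operatorname{logit}\hat P-\Theta^*$ is bounded, since $\hat P$ and $P^*$ are both comparable to $q$ and at most $1/2$. So all sums $\delta_u^a+\delta_v^a$ are bounded, and hence so are the $\delta_u^a$. Taking $f_u=(\delta_u^a,\delta_u^U/2)$ and $g_u=(1,\hat U_u+U_u^*)$ shows that $G\in\mathcal M$ for a constant $K\ge5M+1$.

After centering, $\theta^*$ is feasible in (2). On the event of Lemma 4, Taylor's formula gives

$$
0\le\ell(\theta^*+\delta)-\ell(\theta^*)\le\langle G,E\rangle-c\|G\|_q^2\le C(\sqrt n\,\|G\|_q+n)-c\|G\|_q^2 .
$$

Thus $\|G\|_q^2\le Cn$. The first bound follows from $|\hat P_e-P_e^*|\le Cq_e|G_e|$. Lemma 5 gives

$$
\|\delta\|_2^2\le Cn, \tag{S10}
$$

which contains the second bound. ∎

## Appendix D. Proof of Theorem 3

In Steps 1–3 we work on the event of Lemma 4, where (S10) holds. Conditions (C1) and (C2) imply

$$
cd_\nu I_k\preceq H_\nu\preceq Cd_\nu I_k,\qquad q_{uv}\le Cd_ud_v/N_+ .
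$$

**Step 1: the score equations.** The fitted degrees are exact, so $\sum_v(X_{uv}-\hat P_{uv})=0$ for every $u$. Let

$$
g_\nu=\sum_{u\in\nu}\sum_v(X_{uv}-\hat P_{uv})\hat U_v
$$

be the gradient of (2) in $U_\nu$. By the degree equations, $g_\nu$ is unaffected by translations and sums to zero over each node type. Also $|g_\nu|\le Cd_\nu$.

Call $\nu$ a boundary node if its estimate has norm $3M$ before alignment. Such a node has $|\delta_\nu^U|\ge M$. By (S10), the sum of $|g_\nu|$ over boundary nodes is at most $Cn$.

For the other users, the first-order condition under the centering constraint is $g_i=d_i^A\lambda$, with a common vector $\lambda$. The sum of their norms thus equals the norm of their sum, which is the norm of the sum over boundary users. The same argument applies to businesses. Hence $\sum_\nu|g_\nu|\le Cn$.

Let $\hat L$ be the map $L$ with $\hat U$ in place of $U^*$, and let $\|y\|_\infty\le1$. We have shown that $|\langle\hat Ly,X-\hat P\rangle|\le Cn$. The array $(\hat L-L)y$ belongs to $\mathcal M$ and has $q$-norm at most $C\sqrt n$. By Lemma 4, its inner product with $E$ is $O(n)$. By the Cauchy–Schwarz inequality, so is its inner product with $\hat P-P^*$. Finally,

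$$
\hat P_{uv}-P^*_{uv}=V_{uv}(L\delta)_{uv}+O\{q_{uv}(|\delta_u|^2+|\delta_v|^2)\},
$$

and these remainders sum to $O(n)$. Writing $[y',y]=\sum_eV_e(Ly')_e(Ly)_e$, we conclude that

$$
\big|[\delta,y]-\langle Ly,E\rangle\big|\le Cn\|y\|_\infty\quad\text{for all }y. \tag{S11}
$$

**Step 2: one equation for each node.** For a node $\nu$ and $z\in\mathbb R^k$, define the direction $y^{\nu,z}$ by $y_\nu^U=z$ and $y_u^a=-z^\top\bar U_u$ for $u\in\nu$, with all other entries zero. Then $\langle Ly^{\nu,z},E\rangle=z^\top s_\nu$. For every direction $y$,

$$
[y,y^{\nu,z}]=z^\top\{H_\nu y_\nu^U+c_\nu(y)\},\qquad
c_\nu(y)=\sum_{u\in\nu}\sum_vV_{uv}(U_v^*-\bar U_u)(y_v^a+U_\nu^{*\top}y_v^U). \tag{S12}
$$

Note that $|c_\nu(y)|\le Cd_\nu\|y\|_1/N_+$. Apply (S11) to $\sum_\nu y^{\nu,z_\nu}$ and maximize over unit vectors $z_\nu$. This gives

$$
\sum_\nu|H_\nu\delta_\nu^U+c_\nu(\delta)-s_\nu|\le Cn . \tag{S13}
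$$

**Step 3: the effect of the other nodes.** We first show that every direction $y'$ has a representative $y''\in\mathcal T$ with $Ly''=Ly'$ and $\|y''\|_1\le C\|y'\|_1$. The kernel of $L$ contains three kinds of directions:

- rotations $y^U_\nu=\Omega U^*_\nu$, with $\Omega$ skew-symmetric;
- translations of either node type, with compensating changes of the degree parameters;
- the shift of a constant between the two sides of the two-mode network.

Add one of each kind to $y'$, in this order. The symmetry constraint is an equation for $\Omega\Sigma+\Sigma\Omega$, where $\Sigma=Y^\top Y\succeq\tau N_+I_k$. The translations and the shift then remove the three weighted means. Each added direction has entries $O(\|y'\|_1/N_+)$, which proves the claim.

Fix $\nu$ and a unit vector $z$, and put $\psi(y')=(N_+/d_\nu)z^\top c_\nu(y')$. Then

$$
|\psi(y')|\le C\|y'\|_1\le C\sqrt{N_+}\,\|y'\|_2 .
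$$

By Lemma 5, there is a unique $y\in\mathcal T$ with $[y,y']=\psi(y')$ for all $y'\in\mathcal T$. This direction is nonrandom. It satisfies $\|y\|_2\le C\sqrt{N_+}$, and hence $\|y\|_1\le CN_+$. Passing to representatives shows that $|[y,y']|\le C\|y'\|_1$ for *every* direction $y'$.

Take $y'=y^{\nu',z'}$ for any node $\nu'$ and unit vector $z'$. By (S12), $|H_{\nu'}y_{\nu'}^U|\le Cd_{\nu'}$, so $|y^U_{\nu'}|\le C$. Next take for $y'$ the coordinate direction of $a_u$. Then $|\sum_vV_{uv}(Ly)_{uv}|\le Cd_u$, which gives $|y_u^a|\le C$. Thus $\|y\|_\infty\le C$.

Since $\delta\in\mathcal T$, (S11) now gives

$$
|z^\top c_\nu(\delta)|=\frac{d_\nu}{N_+}\big|[y,\delta]\big|\le\frac{d_\nu}{N_+}\big(|\langle Ly,E\rangle|+Cn\big).
$$

By (S8), $\mathbb E|\langle Ly,E\rangle|\le C\sqrt{N_+}\le Cn$. Sum over the $k$ coordinate vectors $z$ and over $\nu$, using $\sum_\nu d_\nu\le2N_+$. With (S13), this bounds by $Cn$ the expectation of $\sum_\nu|H_\nu\delta_\nu^U-s_\nu|$ on the event of Lemma 4. On the complement, which has probability at most $e^{-n}$, the sum is at most $CN_+\le Cn^2$. This proves (4).

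**Step 4: normal approximation.** Since $|T|\le n$ and $d_T\le n$, the growth condition implies $d_T\to\infty$ and $|T|\to\infty$. Put $\eta_\nu=H_\nu^{-1/2}s_\nu$.

Fix $z,z'\in\mathbb R^k$ and distinct $\nu,\nu'\in T$. Then $z^\top\eta_\nu=\langle\Phi,E\rangle$ with $\Phi=Ly^{\nu,H_\nu^{-1/2}z}$. Define $\Phi'$ in the same way from $\nu'$ and $z'$. We have $\|\Phi\|_\infty=O(d_\nu^{-1/2})$ and $\sum_eV_e\Phi_e^2=|z|^2$. The supports of $\Phi$ and $\Phi'$ share at most one pair, so $\sum_eV_e\Phi_e\Phi_e'=O(1/d_T)$.

Consider the network that contains a vertex $u\in\nu$. Since $\sum_vV_{uv}\Phi_{uv}=0$, every additive array satisfies

$$
\Big|\sum_vV_{uv}\Phi_{uv}(b_u+b_v)\Big|\le\frac{Cd_u}{\sqrt{Nd_\nu}}\Big(\sum_vd_vb_v^2\Big)^{1/2}.
$$

By (C1) and (S5), the $V$-weighted projection of $\Phi$ on additive arrays has norm $O(d_\nu^{-1/2})$. Also

$$
\frac\Delta N\sum_eq_e|\Phi_e|\le\frac{C\Delta d_u}{N\sqrt{d_\nu}}=O(d_\nu^{-1/2}).
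$$

The same bounds hold for $\Phi'$. Applying (3) to $\Phi+\Phi'$ in each network gives

$$
\ln\mathbb E\exp(z^\top\eta_\nu+z'^\top\eta_{\nu'})=\tfrac12(|z|^2+|z'|^2)+O(d_T^{-1/2}).
$$

So $(\eta_\nu,\eta_{\nu'})$ converges in law to $N(0,I_{2k})$, uniformly over distinct nodes of $T$. For bounded continuous $h$, the average of $h(\eta_\nu)$ over $T$ therefore has the Gaussian mean in the limit, and its variance tends to zero. Hence the empirical distribution of the $\eta_\nu$ converges to $N(0,I_k)$ in probability. By (4),

$$
\frac1{|T|}\sum_{\nu\in T}\mathbb E|H_\nu^{1/2}\delta_\nu^U-\eta_\nu|\le\frac{Cn}{|T|\sqrt{d_T}}\to0 .
$$

It remains to replace $H_\nu$ by $\hat H_\nu$. From their definitions,

$$
\|\hat H_\nu-H_\nu\|\le C\sum_{u\in\nu}\sum_vq_{uv}(|\delta_u|+|\delta_v|).
$$

Using (S10), the Cauchy–Schwarz inequality and $2N_+\ge|T|d_T$, we obtain, with probability at least $1-e^{-n}$,

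$$
\frac1{|T|}\sum_{\nu\in T}\frac{\|\hat H_\nu-H_\nu\|}{d_\nu}\le C\Big(\frac n{|T|d_T}\Big)^{1/2}\to0 .
$$

So $\hat H_\nu^{1/2}H_\nu^{-1/2}$ tends to $I_k$ for all but a vanishing proportion of $T$. This completes the proof. ∎

## Appendix E. Proof of Theorem 4

Let $g=\operatorname{logit}\circ\Psi$ and $R_t(x)=g^{-1}\{g(x)+t\}$. Selection multiplies the probability of a retained row by a constant times $\exp(t\sum_jD_{ij})$. Given $S$, the retained entries are therefore independent, with probabilities $\Psi\{R_t(\beta_i+Z_i^*W_j^*)\}$. Because $W_j^*=\pm1$, these equal $\Psi(\beta_i'+Z_i'W_j^*)$, where

$$
\beta_i'=\frac{R_t(\beta_i+Z_i^*)+R_t(\beta_i-Z_i^*)}2,\qquad Z_i'=\frac{R_t(\beta_i+Z_i^*)-R_t(\beta_i-Z_i^*)}2 .
$$

For the logistic function, $R_t(x)=x+t$, which proves (a).

For (b), suppose that $R_t(\beta+z)-R_t(\beta-z)$ is free of $\beta$ for all $t,z>0$. Then each $R_t$, being continuous, is affine. Since $R_t(x)>x$ for all $x$, it is a translation by some $s(t)>0$, and $g\{x+s(t)\}=g(x)+t$. The function $s(t)=R_t(0)$ takes every positive value. So all increments of $g$ are free of $x$, and $g$ is affine, contrary to assumption.

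Hence there are $t,z>0$ and $\beta^{(1)},\beta^{(2)}$ such that users of types $(\beta^{(1)},z)$ and $(\beta^{(2)},z)$ receive different positive values of $Z'$. Users of type $(\beta^{(1)},0)$ receive $Z'=0$. ∎
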